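# Hearing Every Graph with Persistent Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological descriptors are increasingly enriched with Laplacian eigenvalues, yet little is known about how much of the input these eigenvalues retain. We solve this inverse problem for the persistent Laplacians of a vertex filtration without ties. When a vertex enters, the eigenvalues reveal all of its earlier neighbors except the first, and the first is already recorded by RePHINE. Combining the two gives a descriptor from which every graph can be reconstructed in polynomial time. After one virtual node is added, the eigenvalues alone determine every graph, every weighted graph with weights in $[0,1]$ and, along the lexicographic refinement of the filtration, every simplicial complex. For graphs, $O(\log n)$ bits per eigenvalue suffice. In contrast, $2^{\Omega(n^2/\log n)}$ non-isomorphic graphs can share their ordinary Laplacian spectra at every step of a filtration. As an application, $d+1$ generic directions determine any simplicial complex in $\mathbb R^d$, whatever its size.

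## 1 Introduction

Persistent homology (PH) supplies graph neural networks (GNNs) with global information that message passing misses [13]. A line of recent work makes its diagrams more expressive by decorating them. RePHINE adds local color information [14], SpectRe adds the Laplacian spectra of the subgraphs in the filtration [15], and MGP adds node embeddings [10]. Each of these separates some graphs that an earlier descriptor does not. Such comparisons leave the underlying question open: when does a descriptor determine its input?

For PH, much is lost. A single diagram has many preimages even on an interval [5]. A shape is determined by its diagrams in all directions [20], but the number of directions required can grow linearly with the number of vertices, even when pairs of zero persistence are kept [9].

The *persistent Laplacian* [21, 16] refines PH by attaching an operator to every pair of filtration steps. Its nullity is a persistent Betti number, and its non-zero eigenvalues are useful features in practice [7, 12]. Ji et al. [15] found that on edge filtrations it reduces to the ordinary graph Laplacian. They also noticed, on a path with four vertices, that vertex filtrations produce new eigenvalues, and they left the power of these eigenvalues open.

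We show that these eigenvalues carry almost the whole graph. They miss at most one edge per vertex, and the $\gamma$-coordinate of RePHINE supplies exactly that edge. Our key observation is that the trace and the product of the non-zero eigenvalues combine into a threshold test for adjacency. Applying this test inside links extends the reconstruction to simplicial complexes of any dimension.

To our knowledge, these are the first completeness theorems for persistent Laplacian spectra. The closest inverse spectral results need other hypotheses or other data. Xiang [22] proves that *almost all* graphs are determined by their generalized spectrum. Bradley and Morán Ledezma [3] and O'Hara [18] use spectra that depend on a formal parameter, with edge weights that tell the edges apart. Blåsten et al. [2] use eigenvectors on a set of boundary vertices, under a structural condition on the graph. Our results hold for all graphs and use the standard unweighted operators. They rest on the identification of persistent Laplacians with Schur complements by Mémoli et al. [16]. Recovering one edge at a time is in the spirit of layer stripping for electrical networks [6], although there the whole response matrix is observed.

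Table 1 lists the results. Proofs are in Appendix A.

**Table 1: Summary of results.**

| Expressive power (Section 3) | |
|---|---|
| Persistent spectra reveal all earlier neighbors but the first | Theorem 3.2 |
| Vertex-level SpectRe determines every graph | Theorem 3.3 |
| With a virtual node, eigenvalues alone suffice | Theorem 3.4 |
| Ordinary spectra lose $\Omega(n^2/\log n)$ bits, persistent spectra $O(n\log n)$ | Theorem 3.6 |
| Without side information, $\Theta(\log n)$ filtrations are needed and suffice | Theorem 3.7 |
| Reconstruction of simplicial complexes | Theorem 3.9 |
| $d+1$ directions determine a complex in $\mathbb R^d$ | Corollary 3.10 |
| **Stability (Section 4)** | |
| Distinct graphs are $n^{-4}$ apart | Theorem 4.1 |
| The descriptor is a local isometry | Theorem 4.2 |

## 2 Preliminaries

Graphs are finite and simple, and chains have real coefficients. We write $[n]=\{1,\dots,n\}$. For a positive semidefinite matrix $S$, the *pseudo-determinant* $\operatorname{pdet}S$ is the product of its non-zero eigenvalues, with $\operatorname{pdet}0=1$.

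### 2.1 Vertex Filtrations

Let $G$ have a coloring $c:V\to X$, and let $f:X\to\mathbb R_{>0}$. The function $\alpha=f\circ c$ filters $G$ by the subgraphs induced on its sublevel sets. We call the filtration **tie-free** if $\alpha$ is injective.

In that case we number the vertices by increasing $\alpha$ and obtain an **ordered graph** on $[n]$. Let $G_j$ be the subgraph induced on $[j]$. Let $N_j$ be the set of neighbors of $j$ in $[j-1]$, and put
$$\mu(j)=\min\big(N_j\cup\{j\}\big).$$
Thus $\mu(j)$ is the first of the earlier neighbors of $j$, if there are any.

The **cone** $\widehat G$ is obtained by adding a virtual node $0$, as in [11], that is adjacent to all vertices and comes first in the order.

### 2.2 Persistent Laplacians

**Definition 2.1** ([21, 16]). Let $K\subseteq K'$ be simplicial complexes, with the simplices as orthonormal bases of the chain spaces. Let $\Pi$ be the orthogonal projection of $C_{q+1}(K')$ onto $\{y:\partial y\in C_q(K)\}$. The **(up) persistent Laplacian** of the pair is the operator $\partial\,\Pi\,\partial^{T}$ on $C_q(K)$.

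For $q=0$ this is the whole persistent Laplacian. By [16, Theorem 4.6], it equals the Schur complement
$$L_{AA}-L_{AB}L_{BB}^{\dagger}L_{BA},\tag{1}$$
where $L$ is the graph Laplacian of $K'$, $A$ is the vertex set of $K$, $B$ is the set of remaining vertices, and $\dagger$ denotes the pseudoinverse. This matrix is also known as a Kron reduction [8]. The same formula applies to edge-weighted graphs.

**Definition 2.2.** For an ordered graph $G$ and $i\le j$, let $\Delta^{i,j}$ be the persistent Laplacian of $G_i\subseteq G_j$ in degree $0$, and let $\rho_{ij}$ be the list of its non-zero eigenvalues. The **persistent spectrum** of $G$ is the array $(\rho_{ij})_{i\le j}$. We write
$$T_{ij}=\operatorname{tr}\Delta^{i,j},\qquad P_{ij}=\operatorname{pdet}\Delta^{i,j},$$
with $T_{0j}=0$ and $P_{0j}=1$.

The diagonal entries $\rho_{jj}$ are the ordinary Laplacian spectra along the filtration.

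## 3 Diagrams from Persistent Spectra

### 3.1 Vertex-level SpectRe

**Definition 3.1.** The diagram $\operatorname{VSpectRe}(G,f)$ is the multiset of tuples $(\alpha(v),\gamma(v),\rho(v))$ over $v\in V$, where:

- $\alpha(v)=f(c(v))$;
- $\gamma(v)$ is the minimum of $\alpha$ over $v$ and its neighbors;
- $\rho(v)$ lists, for the values $s\le\alpha(v)$ of $\alpha$ in increasing order, the non-zero eigenvalues of the persistent Laplacian from level $s$ to level $\alpha(v)$.

The definition involves no choices, so the diagram is isomorphism invariant. On non-isolated vertices, $\alpha$ and $\gamma$ are the RePHINE coordinates for the edge function $f_e(a,b)=\min\{f(a),f(b)\}$. For a tie-free filtration, $\gamma(j)=\alpha(\mu(j))$ and $\rho(j)=(\rho_{1j},\dots,\rho_{jj})$.

### 3.2 Expressive Power

We first describe what the eigenvalues reveal when one vertex enters.

> **Theorem 3.2.** Let $G$ be an ordered graph. From $G_{j-1}$ and the numbers $T_{ij},P_{ij}$ for $i\le j$, one can compute $|N_j|$ and $N_j\setminus\{\mu(j)\}$ in polynomial time.

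The $\gamma$-coordinate provides the remaining neighbor.

> **Theorem 3.3.** Every ordered graph can be reconstructed in polynomial time from $\mu$ and the numbers $T_{ij},P_{ij}$. In particular, suppose that $f$ is injective and the filtration of $G$ is tie-free. Then for every colored graph $H$,
> $$\operatorname{VSpectRe}(H,f)=\operatorname{VSpectRe}(G,f)\iff H\cong G.$$

In a cone, the first neighbor of every vertex is the virtual node, so no side information is needed. We can then also drop the traces and allow real weights.

> **Theorem 3.4.** Let $G$ be an ordered graph with edge weights in $[0,1]$, where weight $0$ means no edge. Give the edges at the virtual node weight $1$. Then the pseudo-determinants of the persistent Laplacians of $\widehat G$ determine all weights of $G$.

When all colors are distinct, an *edge* filtration with a different value on each pair of colors can simply write the edge list into its birth and death times. No such encoding occurs here. The data in Theorem 3.4 contain no colors and no filtration values, only products of eigenvalues indexed by step numbers.

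**Example 3.5.** Let $G_3$ be a triangle, and let $N_4$ be $\{1,2\}$ or $\{1,3\}$. The ordinary spectra agree at every step, and $\rho_{34}=(3,4)$ in both cases. However, $\rho_{24}=(4)$ in the first case and $\rho_{24}=(16/5)$ in the second.

The next result measures how much is gained by passing from ordinary to persistent Laplacians.

> **Theorem 3.6.**
> 1. At most $n!$ ordered graphs on $[n]$ share a persistent spectrum.
> 2. There are $2^{\Omega(n^2/\log n)}$ pairwise non-isomorphic graphs on $[n]$ that have the same $\mu$ and the same $\rho_{jj}$ for every $j$. Vertex $1$ is adjacent to all other vertices in each of them. They also have the same SpectRe diagram for $f_v(j)=j$ and $f_e=\max$.

Thus neither $\gamma$ nor a virtual node makes ordinary spectra complete. For persistent spectra, both can be replaced by a few more filtrations. We say that a family of orders on a set $V$ *separates* a descriptor if any two distinct graphs on $V$ have different descriptors under at least one of the orders.

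> **Theorem 3.7.** Let $|V|=n$. The smallest number of orders that separates the persistent spectrum lies between $\frac12\log_2 n-O(1)$ and $2\lceil\log_2n\rceil+1$. For vertex-level PH, $\Omega(n/\log n)$ orders are needed.

**Example 3.8.** Two further examples show that the hypotheses above are needed.

*(a) One filtration with neither $\gamma$ nor a virtual node is not enough, even up to isomorphism.* We use cospectral vertices, following Schwenk [19]. Let $G_{32}$ be the disjoint union of the Shrikhande graph and the $4\times4$ rook's graph, with Laplacian $L$. The two parts are cospectral and vertex-transitive, so $R(z)=((z-L)^{-1})_{uu}$ does not depend on $u$. Attach a last vertex to a single vertex $u$. The new characteristic polynomial is $\det(z-L)(z-1-zR(z))$, and $\Delta^{i,33}=\Delta^{i,32}$ for $i\le32$. Choosing $u$ in one part or the other gives non-isomorphic graphs with the same persistent spectrum.

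*(b) Almost no pair of steps can be skipped.* Let $s\ge 1$ and $s+2\le t<n$. Consider the graph with edges $\{s,t\},\{s+1,t+1\}$ and the graph with edges $\{s,t+1\},\{s+1,t\}$. The transposition $(s\ \,s{+}1)$ exchanges them and preserves every prefix except $[s]$. The transposition $(t\ \,t{+}1)$ exchanges them and preserves every prefix except $[t]$. Hence the persistent spectra of their cones agree everywhere except at $(s,t)$.

### 3.3 Simplicial Complexes

Let $K$ be a simplicial complex whose vertices are non-negative integers. Order its simplices by $\omega(\sigma)=\sum_{v\in\sigma}2^v$. This is the lexicographic refinement of the lower-star filtration: we compare the largest vertices, then the second largest, and so on. A simplex is a **death simplex** if its boundary is not in the span of the boundaries of earlier simplices. These are the simplices at which PH classes die.

Fix $q\ge0$, and let $\tau_1,\tau_2,\dots$ be the $q$-simplices in order. Let $K^q_t$ consist of the $(q-1)$-skeleton, the simplices $\tau_1,\dots,\tau_t$, and the $(q+1)$-simplices of $K$ whose facets are all among these. Write $\Delta^{s,t}_q$ for the persistent Laplacian of $K^q_s\subseteq K^q_t$ in degree $q$. For $q=0$ this is Definition 2.2.

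> **Theorem 3.9.**
> 1. The $(q+1)$-skeleton of $K$ can be computed from its $q$-skeleton, its death $(q+1)$-simplices, and the traces and pseudo-determinants of the operators $\Delta_q^{s,t}$. Hence a complex on $[n]$ is determined by its death simplices and its persistent spectra.
> 2. Let $\widehat K$ be the cone with apex $0$ over a complex $K$ on $[n]$. The pseudo-determinants of the operators $\Delta^{s,t}_q$ of $\widehat K$ alone determine $K$.
>
> Both reconstructions take time polynomial in the number of simplices.

There are at most as many death $(q+1)$-simplices as $q$-simplices, so in a dense skeleton they are a small fraction of the simplices recovered. One may also use the full persistent Laplacians. Their additional non-zero eigenvalues depend only on the $q$-skeleton, which is already known when they are needed.

> **Corollary 3.10.** Let $K$ be a finite geometric simplicial complex in $\mathbb R^d$. For almost every choice of directions $u_0,\dots,u_d$, the following data determine $K$ among all finite geometric simplicial complexes in $\mathbb R^d$:
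> - the multiset of vertex heights in each of the $d+1$ directions;
> - the persistent spectra of the abstract cone $\widehat K$, with the vertices of $K$ ordered by height in direction $u_0$.

For persistence diagrams, no number of directions independent of the size of $K$ suffices, even if the diagrams record all vertex heights [9].

## 4 Stability of VSpectRe

Eigenvalues are computed with finite precision, so we need a quantitative form of injectivity. As in [15], let $d^{\mathrm{Spec}}$ be the $\ell^1$ distance between two lists of non-zero eigenvalues, each sorted and padded with zeros.

> **Theorem 4.1.** Let $G\ne G'$ be ordered graphs on $[n]$ with the same $\mu$. Then
> $$\max_{i\le j}\ d^{\mathrm{Spec}}(\rho_{ij},\rho'_{ij})\ \ge\ n^{-4}.$$

The eigenvalues lie in $[0,n]$ and each list has fewer than $n$ entries. So $O(\log n)$ bits per eigenvalue, together with $\mu$, determine the graph.

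Define the distance between two VSpectRe tuples as
$$\max\Big\{|\alpha-\alpha'|,\ |\gamma-\gamma'|,\ \max_i d^{\mathrm{Spec}}(\rho_i,\rho'_i)\Big\},$$
or as $\infty$ if $\rho$ and $\rho'$ contain different numbers of spectra. Let $d_B$ be the resulting bottleneck distance over bijections between diagrams.

> **Theorem 4.2.** Let $(G,\alpha)$ and $(G',\alpha')$ be tie-free filtered graphs on $n$ vertices, and suppose that the values of $\alpha$ are at least $\delta$ apart. Let $d_B$ be the distance between their diagrams.
> 1. If $h:G\to G'$ is a graph isomorphism with $\|\alpha-\alpha'\circ h\|_\infty<\delta/2$, then $d_B=\|\alpha-\alpha'\circ h\|_\infty$.
> 2. If $d_B<\min\{\delta/2,n^{-4}\}$, then such an isomorphism exists.

The first part is a local stability statement of the kind proved for SpectRe in [15]. The second is its converse, and it allows the graph to vary.

## 5 Integration with GNNs

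The reconstructions read only $\sum\lambda$ and $\sum\log\lambda$ from each spectrum. A DeepSets encoder [23] with the fixed map $\lambda\mapsto(\lambda,\log\lambda)$ therefore compresses each spectrum to two numbers without losing the graph. This is consistent with the finding of Grlj and Lauda [12] that a few summaries, including a determinant-based one, perform comparably to full persistent spectra. No eigendecomposition is required. By Lemma A.1, one Gaussian elimination per filtration step gives all $T_{ij}$ and $P_{ij}$ in $O(n^4)$ arithmetic operations.

For graphs without features, one can order the vertices uniformly at random, as in relational pooling [17]. The law of the persistent spectrum of $\widehat G$ is then isomorphism invariant, and any single sample determines $G$ up to isomorphism. By Theorem 4.1, the laws of two non-isomorphic $n$-vertex graphs have supports at distance at least $(n+1)^{-4}$. This covers strongly regular graphs and Cai–Fürer–Immerman pairs [4]. It does not give an efficient isomorphism test, because different orders of one graph give different samples.

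**Limitations.** Our theorems require ties to be absent or broken. With a constant filtration function, only the ordinary Laplacian spectrum remains. In higher dimensions we rely on the lexicographic refinement and make no claim about other filtrations, such as Vietoris–Rips. We have not evaluated the descriptor on prediction tasks.

## 6 Conclusion

On a tie-free vertex filtration, persistent Laplacian eigenvalues determine a graph once one edge per vertex is known. That edge can come from RePHINE, from a virtual node, or from logarithmically many further filtrations. The reconstruction is efficient and extends to simplicial complexes. It remains open whether every graph has some order under which its persistent spectrum, with no side information, determines it up to isomorphism.

## A Proofs

### A.1 Four Lemmas

The first lemma extracts one matrix entry from two consecutive pseudo-determinants. Let $\partial:\mathbb R^E\to\mathbb R^t$ be a linear map, and identify $\mathbb R^s$ with the span of $e_1,\dots,e_s$. Let $\Pi_s$ be the orthogonal projection onto $\mathcal C_s=\partial^{-1}(\mathbb R^s)$, and put $S_s=\partial\Pi_s\partial^T$. Then
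$$\operatorname{im}S_s=\partial\mathcal C_s=\operatorname{im}\partial\cap\mathbb R^s.$$
When $\partial$ is a boundary map, $S_s$ is the persistent Laplacian padded with zeros. For weighted graphs, we scale each column of $\partial$ by the square root of its weight. We call $p=(S_s)_{ss}$ the **pivot** at $s$.

**Lemma A.1.** Let $\ell$ be the squared norm of the orthogonal projection of $e_s$ onto $\operatorname{im}S_s$. If $p=0$, then $\ell=0$ and $S_s=S_{s-1}$. If $p>0$, then $\ell>0$ and
$$S_s=S_{s-1}+\frac{(S_se_s)(S_se_s)^T}{p}.$$
In both cases, $p=\ell\cdot\operatorname{pdet}S_s/\operatorname{pdet}S_{s-1}$.

*Proof.* Put $v=\Pi_s\partial^Te_s$. Then $\|v\|^2=p$, $\partial v=S_se_s$, and $\mathcal C_{s-1}=\mathcal C_s\cap v^\perp$. If $p=0$, then $\mathcal C_{s-1}=\mathcal C_s$ and $S_se_s=0$, which gives the claims.

If $p>0$, then $\Pi_{s-1}=\Pi_s-vv^T/p$. Hence $S_s=S_{s-1}+uu^T$ with $u=S_se_s/\sqrt p$. Since $u_s=\sqrt p\ne0$, the vector $u$ is not in $\operatorname{im}S_{s-1}$. Write $S_{s-1}=MM^T$, where $M$ has independent columns. The two pseudo-determinants are the Gram determinants of $M$ and $[M\ u]$, so their ratio is $\operatorname{dist}(u,\operatorname{im}S_{s-1})^2$.

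Now $\operatorname{im}S_{s-1}=\operatorname{im}S_s\cap e_s^\perp$. Its orthogonal complement in $\operatorname{im}S_s$ is spanned by the projection $z$ of $e_s$. The squared distance is therefore $\langle u,z\rangle^2/\|z\|^2=u_s^2/\ell=p/\ell$. ∎

**Kron reductions.** Let $Y$ be a graph with ordered vertices and Laplacian $L$, and let $S$ be its persistent Laplacian on the vertices $\le i$. Let $U$ range over the components of the subgraph induced on the vertices $>i$ that have a neighbor $\le i$. Put $C_U=L_{UU}$, and let $\beta_{U,a}$ be the indicator vector of the neighbors of $a$ in $U$. Then (1) reads
$$S_{ab}=L_{ab}-\sum_U\beta_{U,a}^TC_U^{-1}\beta_{U,b}.\tag{2}$$

Write $C_U=D-A_U$, with $D$ diagonal and $A_U$ the adjacency matrix of $U$. Since $U$ is connected and has an edge leaving it, $C_U^{-1}=\sum_{r\ge0}(D^{-1}A_U)^rD^{-1}$. So $C_U^{-1}$ has positive entries, and $(C_U^{-1})_{vv}\ge1/\deg v$.

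It follows that $c_b=-S_{ib}\ge0$ for $b<i$. The rows of $S$ sum to zero, so the pivot is $p=\|c\|_1$. By (2), $p\le\deg i$.

Now take $Y=G_j$, and let $s_i$ be the number of vertices $\le i$ in the component of $i$. The image of $\Delta^{i,j}$ consists of the vectors on $[i]$ that sum to zero on each component of $G_j$. Thus $\ell=1-1/s_i$, and Lemma A.1 gives
$$p=\Big(1-\frac1{s_i}\Big)\frac{P_{ij}}{P_{i-1,j}},\qquad T_{ij}-T_{i-1,j}=F(c):=\|c\|_1+\frac{\|c\|_2^2}{\|c\|_1},\tag{3}$$
where $F(0)=0$. If $s_i=1$, then $p=0$ and $P_{ij}=P_{i-1,j}$. If $s_i\ge2$, then $p>0$.

For $c\ge0$, $\eta>0$ and any coordinate $b$, we have
$$F(c+\eta e_b)-F(c)\ \ge\ \frac{2\eta^2}{\|c\|_1+\eta}.\tag{4}$$
This is an equality for $c=0$. Otherwise put $p=\|c\|_1$ and $Q=\|c\|_2^2\le p^2$. The left side is at least
$$\eta+\frac{Q+\eta^2}{p+\eta}-\frac Qp\ \ge\ \eta+\frac{\eta^2-p\eta}{p+\eta}=\frac{2\eta^2}{p+\eta}.$$
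In particular, $F$ is strictly increasing in each coordinate.

**Lemma A.2 (Threshold test).** Let $Y$ be a graph with ordered vertices and last vertex $j$. Let $i<j$ be a vertex, and suppose that $j$ has exactly $k\ge2$ neighbors $\le i$. Let $S$ be the persistent Laplacian of $Y$ on the vertices $\le i$, and put
$$\Psi=S_{ii}-\tfrac12\operatorname{tr}S.$$
From $Y-j$, $i$, $k$ and the neighbors of $j$ above $i$, one can compute in polynomial time a number $\Theta$ such that
$$\Psi\ge\Theta+\frac1{\deg j}\ \text{ if $i$ is adjacent to $j$},\qquad \Psi\le\Theta\ \text{ otherwise}.$$

*Proof.* The given data determine $\deg j$, all components $U$ in (2), and all matrices $C_U$. They also determine $\beta_{U,a}$ whenever $j\notin U$.

Let $C$ be the matrix of the component containing $j$. For $a\le i$, write the corresponding vector as $\beta_a+x_ae_j$. Here $\beta_a$ is known and vanishes at $j$, while $x_a\in\{0,1\}$ is the unknown indicator of the edge $aj$. Put
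$$g=(C^{-1})_{jj}\ge\frac1{\deg j},\qquad w_a=e_j^TC^{-1}\beta_a\ge0,\qquad W=\sum_{a<i}w_a.$$
The rows of $L$ sum to zero, so $C\mathbf 1=\sum_{a\le i}(\beta_a+x_ae_j)$. Multiplying by $e_j^TC^{-1}$ gives
$$1=w_i+W+kg.\tag{5}$$

Since $x_a^2=x_a$, formula (2) gives $S_{aa}=m_a+x_a(1-2w_a-g)$, where $m_a$ is known. Using $\sum_{a\le i}x_a=k$, we obtain
$$\Psi=M+x_i(1-2w_i-g)+\sum_{a\le i}x_aw_a,$$
where $M=m_i-\frac12\sum_{a\le i}m_a-\frac k2(1-g)$ is known. Set $\Theta=M+W$.

If $x_i=0$, then $\Psi\le M+W=\Theta$. If $x_i=1$, then (5) gives
$$\Psi\ge M+1-w_i-g=\Theta+(k-1)g\ge\Theta+\frac1{\deg j}.\qquad∎$$

To use this test we need the pivot, and by (3) this requires information about the components of $G_j$. Fix $j$, and write $N=N_j$. Call a component $A$ of $G_{j-1}$ **active** if, for some $i\in A$, the pair
$$\big(T_{ij}-T_{i-1,j},\ P_{ij}/P_{i-1,j}\big)$$
differs from the same pair with $j-1$ in place of $j$.

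**Lemma A.3.** Let $A$ be a component of $G_{j-1}$.

1. If $A\cap N=\varnothing$, then $A$ is not active.
2. If $A$ meets $N$ and is not active, then $A\cap N=\{\min N\}$, and all vertices of $A$ precede all vertices of the other components that meet $N$.
3. If $A$ meets $N$ and $\min N\notin A$, then $a=\max(A\cap N)$ satisfies
$$T_{aj}-T_{a-1,j}\ \ge\ T_{a,j-1}-T_{a-1,j-1}+2n^{-3}.$$

*Proof.* By (3), the pair at $i$ depends only on $c$ and $s_i$. If $A\cap N=\varnothing$, then $A$ is still a component of $G_j$, so neither quantity changes for $i\in A$. This proves part 1.

Suppose that $A$ meets $N$, and put $a=\max(A\cap N)$. Fix $i\in A$ with $i\ge a$. Let $c^0$ and $c$ be the vectors at $i$ in $G_{j-1}$ and $G_j$, respectively. Let $U$ be the component of $j$ in $G_j-[i]$. No vertex of $A$ above $i$ is adjacent to $j$. Hence $U\cap A=\varnothing$, and the terms of (2) coming from components inside $A$ are unchanged. Therefore
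$$c=c^0\ \text{ if }i>a,\qquad c_b=c^0_b+e_j^TC_U^{-1}\beta_{U,b}\ \text{ for all $b<a$, if }i=a.\tag{6}$$

For part 2, first take $i=a$. If $U$ had a neighbor $b<a$, then (4) and (6) would give $F(c)>F(c^0)$, and $A$ would be active. So $U$ has no such neighbor, and in particular $a=\min N$. Moreover, every other component meeting $N$ lies above $a$. Otherwise a path from $j$ through that component would leave $U$ at a vertex below $a$.

Next take $i=\max A$, and suppose that another component meeting $N$ has a vertex below $i$. Then $i>a$, so the pivot at $i$ is positive and, by (6), unchanged. But $s_i$ strictly increases, so the ratio $p\,s_i/(s_i-1)$ changes. This makes $A$ active, a contradiction.

For part 3, take $i=a$ and $b=\min N<a$. By (6), $c\ge c^0+e_b/n$ coordinatewise. Since $\|c^0\|_1+1/n\le\|c\|_1\le n$, inequality (4) gives $F(c)\ge F(c^0)+2n^{-3}$. ∎

**Lemma A.4.** Let $Y$ be a graph with ordered vertices, last vertex $j$, and edge weights in $[0,1]$. Suppose that its first vertex is joined to every other vertex with weight $1$. Then $Y-j$ and the pivots of $Y$ at all vertices other than the first determine $Y$.

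*Proof.* The pivot at $j$ is the weighted degree of $j$. We recover the weight $x$ of the edge $ij$ for $i<j$ in decreasing order. The weight at the first vertex is known, so let $i$ be any other vertex.

Let $C$ be the principal submatrix of $L$ on the vertices $>i$. It is known from the previous steps. It is strictly diagonally dominant with non-positive off-diagonal entries, so $C^{-1}\ge0$ entrywise and $g=(C^{-1})_{jj}>0$.

Let $b=\beta+xe_j$ be the vector of weights from $i$ to the vertices $>i$, where $\beta$ is known and vanishes at $j$. Put $w=e_j^TC^{-1}\beta$ and $h=e_j^TC^{-1}b=w+gx$. By (1), the pivot at $i$ is
$$p=\deg_{Y-j}(i)-\beta^TC^{-1}\beta+x-2wx-gx^2=m+\frac{h(1-h)}{g},$$
where $m$ is known. Thus $p$ determines $h(1-h)$.

The entry $(C\mathbf 1)_v$ is the total weight from $v$ to the vertices $\le i$, and these include both $i$ and the first vertex. So $C\mathbf 1\ge\mathbf 1+b\ge2b$. Multiplying by $e_j^TC^{-1}$ gives $h\le\frac12$. The function $h(1-h)$ is injective on that range, so $h$, and hence $x$, is determined. ∎

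### A.2 Proofs for Section 3.2

*Proof of Theorem 3.2.* Write $N=N_j$. The trace of a graph Laplacian is twice the number of edges, so $d=|N|=T_{jj}/2-|E(G_{j-1})|$. If $d\le1$ we are done, so assume $d\ge2$.

We can compute which components of $G_{j-1}$ are active. Call their vertices active too. Let $\Gamma$ be the component of $j$ in $G_j$. The pivot at $j$ equals $d$, so (3) determines $s_j=|\Gamma|$.

By Lemma A.3, $\Gamma$ consists of $j$, all active vertices, and at most one further component, which precedes all active vertices. For an active vertex $i$ we therefore know
$$s_i=|\Gamma|-1-\#\{\text{active vertices}>i\}.$$
By (3), we then know the pivot at $i$.

Now scan $i=j-1,j-2,\dots$, keeping the set $N\cap\{i+1,\dots,j-1\}$ and the number $k=|N\cap[i]|$. Stop when $k=1$. While $k\ge2$, we have $i\ne\min N$. If $i$ is not active, then $i\notin N$ by Lemma A.3(2). If $i$ is active, then we know $\Psi$, and Lemma A.2 decides whether $i\in N$. When the scan stops, it has found $N\setminus\{\min N\}$.

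Each step is rational linear algebra on matrices of size at most $n$, so the running time is polynomial. ∎

*Proof of Theorem 3.3.* Apply Theorem 3.2 for $j=2,\dots,n$, adding the edge $\{\mu(j),j\}$ whenever $\mu(j)\ne j$. This proves the first claim.

Suppose that $H$ has the same diagram as $G$. Then it has the same $\alpha$-values, so it is also tie-free. The diagram gives $\mu$ and the persistent spectrum, so the two ordered graphs coincide. The order-preserving bijection preserves $\alpha$, and hence preserves colors because $f$ is injective. The converse is isomorphism invariance. ∎

*Proof of Theorem 3.4.* Every prefix of $\widehat G$ is connected. Hence $\ell=1-1/(i+1)$ in Lemma A.1 for $1\le i\le j$, and the pseudo-determinants give all pivots. Lemma A.4 then recovers each prefix from the previous one. ∎

*Proof of Theorem 3.6.* There are at most $n!$ functions $\mu$, because $\mu(j)\in[j]$. Part 1 follows from Theorem 3.3.

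For part 2, put $m=\lfloor(n-1)/4\rfloor$ and $k=\lfloor m/\log_2(m+1)\rfloor$. For $H\in\{\pm1\}^{k\times m}$, define a bipartite graph with *points* $(x,\sigma)\in[m]\times\{\pm1\}$ and *blocks* $(r,\sigma)\in[k]\times\{\pm1\}$. The block $(r,\sigma)$ is adjacent to the $m$ points $(x,\sigma H_{rx})$. List the points first, in a fixed order, and then the blocks $(1,+),(1,-),(2,+),\dots$.

We claim that the Laplacian spectrum of every prefix depends only on $Z=HH^T$. Prefixes without blocks have no edges. Consider a prefix ending at $(r,+)$ or $(r,-)$, and split the points into the halves $V_\pm=\{(x,\pm H_{rx}):x\in[m]\}$. All points of $V_+$ have degree $d_+=r$. All points of $V_-$ have degree $d_-=r-1$ in the first case and $d_-=r$ in the second.

Let $M_\pm$ be the incidence matrices between the blocks of the prefix and $V_\pm$. The characteristic polynomial of the Laplacian is
$$(z-d_+)^m(z-d_-)^m\det\!\Big((z-m)I-\frac{M_+M_+^T}{z-d_+}-\frac{M_-M_-^T}{z-d_-}\Big).$$
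The entry of $M_\pm M_\pm^T$ at the blocks $(a,\sigma)$ and $(b,\sigma')$ counts the $x$ with $\sigma H_{ax}=\sigma'H_{bx}=\pm H_{rx}$. This count is
$$\tfrac14\big(m+\sigma\sigma'Z_{ab}\pm\sigma Z_{ar}\pm\sigma'Z_{br}\big),$$
which proves the claim.

There are at most $(m+1)^{k(k-1)/2}\le2^{km/2}$ possible matrices $Z$. So some $Z$ comes from at least $2^{km/2}$ matrices $H$, and these give distinct ordered graphs.

Append isolated vertices to reach $n-1$ vertices, and place a new vertex, adjacent to all others, first. Coning replaces a spectrum $0,\lambda_2,\dots,\lambda_t$ by $0,\ t+1,\ \lambda_2+1,\dots,\lambda_t+1$. So the prefix spectra still agree, and now $\mu\equiv1$. An isomorphism class contains at most $n!$ ordered graphs, which leaves at least $2^{km/2}/n!=2^{\Omega(n^2/\log n)}$ classes.

Finally, under $f_e=\max$, the only non-trivial component at time $j\ge2$ is $G_j$. At that time vertex $j$ dies and $|N_j|-1$ cycles are born, all with spectrum $\rho_{jj}$. Vertex $1$ survives, and the $\gamma$-coordinate of $j$ in SpectRe is $\max\{j,2\}$. None of this depends on the member of the family. ∎

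*Proof of Theorem 3.7.* For the upper bound, identify $V$ with $[n]$ and give its elements distinct binary codes of length $\lceil\log_2n\rceil$. Each bit splits $V$ into two parts. Take the natural order and, for each such part $B$, an order that lists $B$ first, increasingly.

Suppose that $G\ne G'$ have the same persistent spectrum under the natural order. Let $j$ be least with $N_j\ne N'_j$. By Theorem 3.2, these sets have the same size and differ only in their minima $a\ne a'$. Choose a bit on which $a$ and $a'$ differ, and let $B$ be the part containing $j$. Then $|N_j\cap B|\ne|N'_j\cap B|$. These are the numbers of earlier neighbors of $j$ in the order that lists $B$ first, so the traces under that order differ.

For the lower bound, let $G$ be a matching. Under any order, $\rho_{ij}$ consists of the eigenvalue $2$ with multiplicity $|E(G_i)|$. The persistent spectrum is therefore determined by the set of steps at which an edge appears, and takes at most $2^n$ values. There are at least $\lfloor n/2\rfloor!$ matchings. So $r$ separating orders must satisfy $2^{rn}\ge\lfloor n/2\rfloor!$, which gives $r\ge\frac12\log_2n-O(1)$.

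For a fixed order, the PH diagram is determined by the death step of each vertex and the number of cycles born at each step. It thus takes $n^{O(n)}$ values, whereas there are $2^{\binom n2}$ graphs. ∎

### A.3 Proofs for Section 3.3

*Proof of Theorem 3.9.* The last facet of a simplex is obtained by deleting its smallest vertex. So the $(q+1)$-simplices that enter with $\tau=\tau_t$ are the sets $\{a\}\cup\tau$ with $a$ in
$$N=\{a<\min\tau:\{a\}\cup\tau\in K\}.$$
Their $\omega$-values lie strictly between $\omega(\tau)$ and $\omega(\tau)+2^{\min\tau}$. Every set with a value in that interval properly contains $\tau$, so no $q$-simplex has such a value. Hence the $(q+1)$-simplices of $K_t^q$ form an initial segment of those of $K$.

By induction on $t$, it suffices to recover $N$ when $K^q_{t-1}$ is known.

**Reduction to a graph.** Put $j=\min\tau$ and $\xi=\tau\setminus\{j\}$. Let $Y$ be the graph whose vertices are the $v\le j$ with $\{v\}\cup\xi\in K$, and whose edges are the pairs of such vertices with $\{a,v\}\cup\xi\in K$. Then $Y-j$ is known, and $N$ is the neighborhood of $j$ in $Y$. The $q$-simplices $\{v\}\cup\xi$ for $v\in V(Y)$ are consecutive in the list $\tau_1,\tau_2,\dots$ and end with $\tau$.

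Every $(q+1)$-simplex of $K^q_t$ that contains one of them comes from an edge of $Y$. Indeed, it has the form $\{a,v\}\cup\xi$, and if $a>j$, then its facet $\{a\}\cup\xi$ comes after $\tau$.

Fix a vertex $i$ of $Y$, and let $\tau_s=\{i\}\cup\xi$. Let $\mathcal C_Y$ be the space of $1$-chains of $Y$ whose boundary is supported on the vertices $\le i$, and let $S$ be the corresponding persistent Laplacian of $Y$. Let $r$ be the number of $(q+1)$-simplices of $K^q_t$ that do not come from edges of $Y$. They all lie in $K^q_{t-1}$, so $r$ is known. By the previous paragraph, the space
$$\{y\in C_{q+1}(K_t^q):\partial y\in C_q(K^q_s)\}$$
is the orthogonal sum of a copy of $\mathcal C_Y$ and the span of these $r$ simplices.

With vertices in increasing order,
$$\partial[a,v,\xi]=[v,\xi]-[a,\xi]+\sum_{x\in\xi}\pm[a,v,\xi\setminus x].$$
The $q$ faces in the last sum do not contain $\xi$, and they are different for different edges $av$. So the copy of a chain $y$ of $Y$ has a boundary of squared norm $\|\partial_Yy\|^2+q\|y\|^2$. Also, $\partial^T\tau_s$ is the copy of $\partial_Y^Te_i$.

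The trace of $\partial\Pi\partial^T$ is the sum of $\|\partial y\|^2$ over an orthonormal basis of $\operatorname{im}\Pi$, and its pivot is $\|\Pi\partial^T\tau_s\|^2$. We conclude that
$$(\Delta_q^{s,t})_{ss}=S_{ii},\qquad\operatorname{tr}\Delta^{s,t}_q=\operatorname{tr}S+q\dim\mathcal C_Y+(q+2)r.\tag{7}$$

**Part 1.** The trace of $\Delta^{t,t}_q$ is $q+2$ times the number of $(q+1)$-simplices of $K^q_t$, so it gives $|N|$. Suppose that $N\neq\varnothing$. Then $\{\min N\}\cup\tau$ is the first $(q+1)$-simplex whose boundary involves $\tau$, so it is a death simplex. Hence $\min N$ is the least $a<j$ for which $\{a\}\cup\tau$ is a death simplex.

By the initial segment property, the boundaries of the death $(q+1)$-simplices in $K^q_t$ span $\partial C_{q+1}(K^q_t)$. So we know the image of each $\Delta_q^{s,t}$. Lemma A.1 and (7) then give every pivot $S_{ii}$.

Scan the vertices $i<j$ of $Y$ in decreasing order, as long as $j$ has at least two neighbors $\le i$. The rank formula for incidence matrices gives
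$$\dim\mathcal C_Y=|E(Y)|-\#\{v\in V(Y):v>i\}+z,$$
where $z$ is the number of components of $Y$ lying entirely above $i$. The component of $j$ is not one of them, so $z$ is determined by $Y-j$ and the neighbors of $j$ already found. Thus (7) gives $\operatorname{tr}S$, and Lemma A.2 decides whether $i\in N$. The scan finds $N\setminus\{\min N\}$, and $\min N$ is known. Induction on $q$ recovers $K$.

**Part 2.** Apply the reduction to $\widehat K$. The death simplices of $\widehat K$ are exactly the sets $\{0\}\cup\tau$ with $\tau$ a non-empty simplex of $K$. Each of these is the first simplex whose boundary involves $\tau$. On the other hand, let $0\notin\sigma$ and $\dim\sigma\ge1$. The identity $\partial\partial(\{0\}\cup\sigma)=0$ expresses $\partial\sigma$ through the boundaries of the cones over the facets of $\sigma$, all of which precede $\sigma$.

So the $q$-skeleton of $\widehat K$ determines its death $(q+1)$-simplices. As in part 1, the pseudo-determinants then give all pivots of $Y$. If $0\in\tau$, then $N=\varnothing$. Otherwise $0$ is the first vertex of $Y$ and is adjacent to all the others, so Lemma A.4 gives $N$. Induction on $t$ and $q$ recovers $\widehat K$, and hence $K$.

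Both procedures consist of polynomially many steps of rational linear algebra. ∎

*Proof of Corollary 3.10.* For vertices $v_0,\dots,v_d$ of $K$ that are not all equal, consider the determinant of the $(d+1)\times(d+1)$ matrix with rows $(u_r,\langle u_r,v_r\rangle)$. It is a non-zero polynomial in $u_0,\dots,u_d$. Indeed, if $v_0\ne v_1$, say, take $u_0=u_1=v_0-v_1$ and complete $u_1$ to a basis $u_1,\dots,u_d$. The determinant is then $\pm\|v_0-v_1\|^2\det(u_1,\dots,u_d)\neq0$.

For almost every choice of directions, these finitely many determinants are non-zero, the directions span $\mathbb R^d$, and $u_0$ separates the vertices of $K$. Fix such a choice.

Let $K'$ have the same data, and let $y$ be a vertex of $K'$. For each $r$, some vertex $v_r$ of $K$ satisfies $\langle u_r,y\rangle=\langle u_r,v_r\rangle$. Then $(y,-1)$ lies in the kernel of the matrix above. So the $v_r$ are all equal, and $y=v_0$. The two complexes have equally many vertices, so their vertex sets coincide. (Locating vertices by intersecting level sets in this way follows [1].)

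Both complexes now have the same vertex order in direction $u_0$, and Theorem 3.9(2) gives $K'=K$. ∎

### A.4 Proofs for Section 4

*Proof of Theorem 4.1.* We first show that every non-zero eigenvalue $\lambda$ of $\Delta^{i,j}$ is at least $4/n^2$. A unit eigenvector $z$ is supported on $[i]$ and sums to zero on each component of $G_j$. Routing $z$ along a spanning forest gives a chain $y$ with $\partial y=z$ and $|y_e|\le\|z\|_1/2\le\sqrt n/2$ on each forest edge. Thus $\|y\|\le n/2$. Since $\Pi y=y$,
$$1=\langle z,\partial y\rangle=\langle\Pi\partial^Tz,y\rangle\le\sqrt\lambda\,\frac n2.$$

Let $\varepsilon$ be the maximum in the statement, so that $|T_{ij}-T'_{ij}|\le\varepsilon$ for all $i\le j$. Let $j$ be least with $N_j\ne N'_j$, and write $N,N'$ for these sets. If $|N|\ne|N'|$, then $\varepsilon\ge2$. So assume $|N|=|N'|$. Then $\min N=\min N'=\mu(j)$.

Suppose that some component of $G_{j-1}$ meets exactly one of $N$ and $N'$. It does not contain $\mu(j)$. By parts 1 and 3 of Lemma A.3, some increment $T_{aj}-T_{a-1,j}$ differs by at least $2n^{-3}$ between the two graphs. Hence $\varepsilon\ge n^{-3}$.

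Otherwise the components of $G_j$ and $G'_j$ have the same vertex sets. Then the lists $\rho_{ij}$ and $\rho_{ij}'$ have equal lengths for every $i$, and the eigenvalue bound gives $|\log P_{ij}-\log P'_{ij}|\le n^2\varepsilon/4$.

Let $i=\max(N\triangle N')$, say $i\in N$. Since $\mu(j)<i$, the vertex $j$ has the same number $k\ge2$ of neighbors $\le i$ in both graphs. The number $s_i\ge2$ is also the same in both. By (3), the pivots $p,p'\in(0,n]$ at $i$ satisfy
$$|p-p'|\le n\,|\log p-\log p'|\le\frac{n^3\varepsilon}{2}.$$
The threshold $\Theta$ of Lemma A.2 is the same for both graphs. Therefore
$$\frac1n\le\Psi-\Psi'\le\frac{n^3\varepsilon}{2}+\frac\varepsilon2\le n^3\varepsilon.\qquad∎$$

*Proof of Theorem 4.2.* The tuple of the $j$-th vertex contains $j$ spectra. So the only bijection of finite cost matches vertices of equal rank.

In part 1, $h$ preserves the order, so the two ordered graphs coincide. Their spectra then agree, and the $\gamma$-coordinates differ by at most $\|\alpha-\alpha'\circ h\|_\infty$. The $\alpha$-coordinates attain this value.

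In part 2, we have $|\alpha(j)-\alpha'(j)|<\delta/2$ and $|\alpha(\mu(j))-\alpha'(\mu'(j))|<\delta/2$ for every rank $j$. Hence $|\alpha(\mu(j))-\alpha(\mu'(j))|<\delta$, which forces $\mu=\mu'$. Since $d_B<n^{-4}$, Theorem 4.1 shows that the two ordered graphs coincide. The order-preserving bijection is the required isomorphism. ∎
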